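# The runtime of A* sampling with target-independent splits beyond one dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A* sampling turns a proposal $P$ into an exact sample from a target $Q$ by repeatedly splitting the sample space. Markou showed that on $\mathbb R$ it takes $\mathcal O(D)$ expected steps whenever $dQ/dP$ is unimodal and $D_\infty[Q\|P]\le D$. That bound holds for every continuous proposal, and the splits never depend on the target. We determine what survives of it in $\mathbb R^d$, for proposals with a density and ratios whose superlevel sets are balls or half-spaces. With the best target-independent splitting rule for $P$ and $D$, and exact bounds on each region, the worst-case expected number of steps in the plane is $\Theta(D^2/\log D)$. For fixed $d\ge3$ it is $\exp((1-1/\lceil d/2\rceil)D)$ up to a factor $\mathcal O(D)$, and the lower bound already holds for isotropic Gaussian likelihoods. If the runtime is averaged over targets whose mixture is $P$, the linear bound returns in the plane, while the exponential lower bound for $d\ge 3$ remains.

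## Introduction & Related Work

**Introduction:** A function on $\mathbb R$ is unimodal when its superlevel sets are intervals, that is, balls or their limits. We keep this condition in $\mathbb R^d$. It holds, for example, when $P$ is an arbitrary prior and $Q$ is the posterior under isotropic Gaussian noise. We ask whether some splitting rule, chosen without seeing $Q$, retains the linear runtime of [1] for A* sampling [2]. The answer is as follows, with $k=\lceil d/2\rceil$.

| Dimension | Worst-case expected steps of the best rule |
|---|---|
| $d=1$ | $\mathcal O(D)$, by [1] |
| $d=2$ | $\Theta(D^2/\log D)$, Theorem 1 |
| $d\ge3$ | between $\Omega(e^{(1-1/k)D})$ and $\mathcal O(De^{(1-1/k)D})$, Theorem 2 |

Theorem 3 treats the average case in which $P$ is the mixture of the targets, as in channel simulation. Corollary 2 explains why we use balls: with arbitrary convex superlevel sets, the worst case is already $\Omega(e^D/D)$ in the plane.

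The lower bounds allow splits of any shape, which may be randomised, tailored to $P$ and adapted to the samples. They do not concern other samplers, or rules that inspect $Q$. Independence from $Q$ is what lets the decoder in A* coding [3] rebuild the tree. The upper bounds count steps, as [1] does. We make no claim about the cost of constructing a rule, sampling from a region or computing a bound.

**Related work:** On the line, A* sampling with unimodal ratios is also analysed in [3, 4], and greedy samplers with more access to $Q$ take $\mathcal O(D_{\mathrm{KL}}+1)$ steps [5, 6]. He et al. [7] note that it is unclear how to extend such adaptive partitioning past one dimension, and use a partition fixed in advance. The hardness result of Agustsson and Theis [8] is conditional and imposes no unimodality.

The closest geometric work concerns a single partition of a finite point set. Our exponent $1-1/k$ is that of Matoušek's shallow partitions in $\mathbb R^{d+1}$ [9], where it is known to be tight (see [10]). Theorem 2 carries it over to A* sampling, whose partition evolves with the samples. In low dimensions, the crossing number of a shallow partition into $n$ parts is $\mathcal O(\log n)$ [9] and can be $\Omega(\log n/\log\log n)$ [10, 11]. Theorem 1 instead counts all the nodes of one tree that must serve every scale, and both halves use different arguments. A conflict between scales for three-sided ranges also underlies the space lower bounds of [12].

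We borrow the Poisson process view of [13], the cells of balanced box-decomposition trees [14], Clarkson–Shor sampling [15] and Yao's minimax principle [16].

## Proof of the lower bounds

Logarithms are natural, asymptotics are for $D\to\infty$, and implied constants depend only on $d$.

**Definition 1 (Proposal, round sets).** The proposal $P$ is a probability measure on $\mathbb R^d$ with a Lebesgue density. Two sets *meet* if their intersection has positive $P$-mass. Partitions are understood up to $P$-null sets. A set is *round* if it is an open ball, an open half-space or empty.

**Assumption 1 (Round superlevel sets, bounded $D_\infty$).** The target satisfies $Q\ll P$, and $r=dQ/dP$ satisfies
$$D_\infty[Q\|P]=\log\operatorname*{ess\,sup}_P r\le D.$$
For each $h>0$, the set $\{r>h\}$ agrees up to a $P$-null set with a round set or with $\mathbb R^d$. The latter is impossible for $h\ge1$, since $\int r\,dP=1$.

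**Definition 2 (Splitting rule, A\* sampling).** A node $v$ carries a region $B_v$, a sample $X_v\sim P(\cdot\mid B_v)$ and a time $\tau_v$. Its Gumbel value is $-\log\tau_v$. The root has region $\mathbb R^d$ and an $\mathrm{Exp}(1)$ time.

A *splitting rule* divides $B_v$ into two measurable parts, one of which may be empty. It may use $P$, $D$, an independent random seed, and the regions, samples and times of $v$ and its ancestors. It may not use $Q$. Each part $B$ of positive mass becomes a child, whose time is $\tau_v$ plus an independent exponential variable of rate $P(B)$.

Let $M(B)$ be the essential supremum of $r$ on $B$. The *key* of $v$ is $\tau_v/M(B_v)$ and its *value* is $\tau_v/r(X_v)$. A* sampling keeps a queue, initially holding the root. In one step it *expands* a queued node of least key: it computes that node's value and replaces it by its children. It stops when no queued key is below the least value found. We write $T$ for the number of steps.

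**Definition 3 (Minimax runtime).** We define
$$T_d^*(D)=\sup_P\ \inf_{\text{splitting rules}}\ \sup_Q\ \mathbb E[T],$$
where $Q$ ranges over the targets satisfying Assumption 1.

Since the rule ignores $Q$, we can generate the whole infinite tree before the search begins. List its nodes in order of time as $(\tau_n,X_n,B_n)_{n\ge1}$. Let $\mathcal P_1=\{\mathbb R^d\}$, and obtain $\mathcal P_{n+1}$ from $\mathcal P_n$ by splitting $B_n$. Thus $\mathcal P_n$ is a partition with at most $n$ cells, and $B_n$ is the cell containing $X_n$.

**Lemma 1 (Which nodes are expanded).** Given the seed and the first $n-1$ nodes, $X_n$ has law $P$. The points $(\tau_n,X_n)$ form a Poisson process of intensity $dt\otimes P$, and the least value $\xi$ of all nodes is $\mathrm{Exp}(1)$. Almost surely, A* sampling expands the node of value $\xi$ and every node with key below $\xi$, and it expands no node with key above $\xi$.

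*Proof.* By memorylessness, the cells of $\mathcal P_n$ carry independent exponential clocks whose rates are their masses. These rates sum to one. So the next waiting time is $\mathrm{Exp}(1)$ and, independently, the next sample has law $P$. It follows that $\mathbb P(\xi>t)=\exp(-t\int r\,dP)=e^{-t}$, and that the minimiser $v^*$ is almost surely unique.

Keys do not decrease along a branch, and almost surely each node's key is at most its value. Until $v^*$ is expanded, the queue contains $v^*$ or an ancestor of it, with key at most $\xi$, while the least value found exceeds $\xi$. So the search continues, and expands only keys at most $\xi$. Finitely many nodes have such keys, because $r$ is bounded. Once $v^*$ is expanded, the search expands exactly the remaining nodes with key below $\xi$. ∎

**Lemma 2 (Runtime on flat targets).** Let $Q=P(\cdot\mid H)$, and let $V_n(H)$ be the union of the cells of $\mathcal P_n$ that meet $H$. Almost surely,
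$$T=\sum_{n\ge1}\mathbf 1\{X_1,\dots,X_{n-1}\notin H\}\,\mathbf 1\{B_n\text{ meets }H\},\tag{1}$$
and hence
$$\mathbb E[T]=\sum_{n\ge1}\mathbb E\big[\mathbf 1\{X_1,\dots,X_{n-1}\notin H\}\,P(V_n(H))\big].\tag{2}$$

*Proof.* Let $n^*$ be the first index with $X_{n^*}\in H$, so that $\xi=\tau_{n^*}P(H)$. The key of node $n$ is $\tau_nP(H)$ if $B_n$ meets $H$, and is infinite otherwise. Lemma 1 gives (1), and conditioning on the first $n-1$ nodes and the seed gives (2). ∎

We begin with the exponential bound. Write $[N]=\{1,\dots,N\}$.

**Lemma 3 (Slabs of a grid are expensive).** Suppose $P$ gives mass $N^{-k}$ to each of $N^k$ disjoint *clusters*, indexed by $a\in[N]^k$. For $l\in[k]$ and $c\in[N]$, suppose $H_{l,c}$ contains the clusters with $a_l=c$ and is disjoint from the others. For every splitting rule, the average of $\mathbb E[T]$ over the $kN$ targets $P(\cdot\mid H_{l,c})$ is at least
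$$\frac{N^{1-1/k}}{4k+4}.$$
This remains true if only the terms $n\le N$ of (1) are counted.

*Proof.* Fix $n\le\lceil N/(2k+2)\rceil$ and condition on the seed and the first $n-1$ nodes. Let $A_l$ be the set of $c$ for which $H_{l,c}$ contains none of $X_1,\dots,X_{n-1}$. Let $G$ be the union of the clusters indexed by $A_1\times\dots\times A_k$. Then
$$P(G)^{1+1/k}\ge\Big(1-\frac{n-1}N\Big)^{k+1}\ge\frac12.$$

For $B\in\mathcal P_n$, put $u_l(B)=N^{-1}\,\#\{c\in A_l: B\text{ meets }H_{l,c}\}$. Counting the clusters that $B\cap G$ meets gives $P(B\cap G)\le\prod_l u_l(B)$. The quantity inside the $n$th expectation in (2), averaged over the targets, is
$$\sum_{B\in\mathcal P_n}P(B)\,\frac1k\sum_{l=1}^k u_l(B)\ \ge\sum_{B\in\mathcal P_n}P(B\cap G)^{1+1/k}\ \ge\ n^{-1/k}P(G)^{1+1/k}\ \ge\ \frac{N^{-1/k}}2.$$
The first inequality uses the arithmetic–geometric mean inequality, and the second uses convexity and $|\mathcal P_n|\le n$. Summing over $n$ proves the claim. ∎

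**Lemma 4 (Realising the grid with balls).** Let $d\ge3$ and $k=\lceil d/2\rceil$. For every $N$, there are distinct points $x_a\in\mathbb R^d$, $a\in[N]^k$, and centres $y_{l,c}$, such that the points $x_a$ nearest to $y_{l,c}$ are exactly those with $a_l=c$. Consequently, Lemma 3 applies with every $H_{l,c}$ an open ball.

*Proof.* Choose distinct angles $\theta_1,\dots,\theta_N\in[0,\pi/4]$. The points $z_a=(e^{\mathrm i\theta_{a_1}},\dots,e^{\mathrm i\theta_{a_k}})$ lie on the sphere of radius $\sqrt k>1$ in $\mathbb C^k$. Consider the caps
$$\{z:\ |z|=\sqrt k,\ \operatorname{Re}(z_le^{-\mathrm i\theta_c})\ge1\}.$$
The point $z_a$ is on the boundary of this cap if $a_l=c$, and outside the cap otherwise.

No cap contains $(-1,\dots,-1)$. Stereographic projection from that point therefore maps the caps to closed balls in $\mathbb R^{2k-1}\subseteq\mathbb R^d$. Let $y_{l,c}$ be their centres and $x_a$ the image of $z_a$.

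Now let $P$ be uniform on the union of the $d$-dimensional balls of radius $\delta$ around the $x_a$. For small $\delta$, an open ball centred at $y_{l,c}$ contains the clusters with $a_l=c$ and avoids the others. ∎

**Corollary 1 (Gaussian likelihoods).** In Lemma 4, one can choose $\sigma,\delta>0$ so that the ratios
$$r_{l,c}(x)\propto\exp\big(-|x-y_{l,c}|^2/2\sigma^2\big)$$
have essential supremum at most $2N$, and their average expected runtime is at least $N^{1-1/k}/(4k+4)-2$ for every splitting rule.

*Proof.* Given $\varepsilon\in(0,1)$, choose $\sigma$ and then $\delta$ so small that $|r_{l,c}-N\mathbf 1_{H_{l,c}}|\le\varepsilon$ on all clusters, for all $l,c$.

Fix a target, let $n^*$ be the first index with $X_{n^*}\in H_{l,c}$, and put $\tau_0=0$. By Lemma 1, every node $n<n^*$ whose region meets $H_{l,c}$ is expanded provided
$$\frac{\tau_{n^*-1}}{N-\varepsilon}<\min\Big\{\frac{\tau_{n^*}}{N+\varepsilon},\frac{\tau_1}{\varepsilon}\Big\}.$$
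Indeed, the left side bounds its key from above and the right side bounds $\xi$ from below. The probability of this event depends only on $N$ and $\varepsilon$, and is at least $1-1/N$ for small $\varepsilon$. Compared with the first $N$ terms of (1), we lose at most one step for $n^*$, and at most one in expectation when the event fails. ∎

**Corollary 2 (Convex superlevel sets).** If Assumption 1 is relaxed to allow convex superlevel sets, the minimax runtime in the plane is $\Omega(e^D/D)$.

*Proof.* Take $N=\lfloor e^D\rfloor$ and $k=\lceil D\rceil$. Let the clusters be small discs centred at $N^k$ points of a circle. If the discs are small enough, the convex hull of any subfamily avoids the remaining ones. Apply Lemma 3, noting that $N^{1/k}\le e$. ∎

For discs in the plane we use rows of geometrically decreasing mass. Wide targets force a fast rule to separate the rows early. A narrow target then has to descend separately in each row.

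**Lemma 5 (Rows and columns from discs).** For all $L,N\ge1$ there are disjoint small discs, called clusters, indexed by rows $l\in\{0,\dots,L\}$ and columns $c\in[N]$, with the following property. For each $l$ and each interval $I\subseteq[N]$, an open disc $H(l,I)$ contains the clusters in rows $l,\dots,L$ and columns $I$, and avoids all others.

*Proof.* Put $y_l=(4N)^{-l-1}$ and centre cluster $(l,c)$ at $(c,y_l)$. For $I=\{c_1,\dots,c_2\}$, take the circle through $(c_1-\frac12,0)$ and $(c_2+\frac12,0)$ whose top has height $h=2Ny_l\le\frac12$.

The part of its disc above the axis lies over this chord, and below all rows of index less than $l$. It contains the triangle spanned by the chord and the top. Over each column of $I$, this triangle has height at least $h/N>y_l$. So the required centres are strictly inside the circle and all other centres are strictly outside. It remains to take the clusters small enough. ∎

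**Lemma 6 (Lower bound in the plane).** We have $T_2^*(D)=\Omega(D^2/\log D)$.

*Proof.* Let $D$ be large, and set
$$b=\lceil D^2\rceil,\quad L=\Big\lfloor\frac D{4\log b}\Big\rfloor,\quad s=\lfloor D/2\rfloor,\quad n=b^L,\quad n'=8n^22^s,\quad N=16n'.$$
Then $\log N=(7+s)\log2+2L\log b\le D$.

Take the clusters of Lemma 5. Let $P$ be uniform within each row, and give total mass $b^{-l}$ to rows $l,\dots,L$. Each row $l<L$ then has mass $(b-1)b^{-l-1}\ge1/n$. Every disc used below has mass at least $1/N$, so its flat target satisfies Assumption 1.

Fix a splitting rule. We may suppose that $\mathbb E[T]\le(b-1)/64$ for every admissible target, since otherwise we are done. Independently of the tree, draw a uniform column $C$ and, for each $l<L$, a uniform point $Z_l$ in cluster $(l,C)$.

*Step 1: most rows have been separated in $\mathcal P_n$.* Fix $l<L$ and divide the columns into $8b^{L-l-1}$ equal intervals. For such an interval $I$, the disc $H=H(l+1,I)$ has mass $1/(8n)$. The part of row $l$ over $I$ has mass $(b-1)/(8n)$. Let $\alpha$ be the fraction of the latter mass that lies in $V_n(H)$.

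Since $V_i(H)\supseteq V_n(H)$ for $i\le n$, the first $n$ terms of (2) give
$$\frac{b-1}{64}\ \ge\ n\cdot\frac{b-1}{8n}\,\mathbb E\big[\alpha\,\mathbf 1\{X_1,\dots,X_{n-1}\notin H\}\big]\ \ge\ \frac{b-1}8\Big(\mathbb E[\alpha]-\frac18\Big).$$
Thus $\mathbb E[\alpha]\le1/4$.

Call $Z_l$ *attached* if it lies in $V_n(H(l+1,I))$, where $I$ is the interval containing $C$. We have shown that this has probability at most $1/4$. If $Z_l$ and $Z_{l'}$ share a cell of $\mathcal P_n$ and $l<l'$, that cell almost surely meets cluster $(l',C)$, so $Z_l$ is attached. The unattached points therefore lie in distinct cells.

*Step 2: most of these points see $s$ further splits.* For $i\ge n$, let $S_i$ be the set of points lying in fewer than $s$ of the regions $B_n,\dots,B_{i-1}$. These sets decrease with $i$. If $X_i\in S_i$, then node $i$ is fewer than $s$ generations below one of the nodes forming $\mathcal P_n$. There are at most $n2^s$ such nodes, so
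$$n2^s\ \ge\ \sum_{i=n}^{n+n'-1}\mathbb P(X_i\in S_i)\ \ge\ n'\,\mathbb E[P(S_{n+n'})].$$
Call $Z_l$ *slow* if it lies in $S_{n+n'}$. The law of $Z_l$ has density at most $n$ with respect to $P$. Hence it is slow with probability at most $n^22^s/n'=1/8$.

*Step 3: a column pays for all these splits.* Take the flat target on $H(0,\{C\})$, a disc of mass $1/N$. With probability at least $1-2n'/N=7/8$, none of the first $n+n'$ samples falls in it. On this event, (1) counts every node among $n,\dots,n+n'-1$ whose region contains some $Z_l$.

Each point that is neither attached nor slow contributes at least $s$ such nodes. By Step 1, no node is contributed by two of these points. Averaging over $C$,
$$\mathbb E[T]\ \ge\ sL\Big(1-\frac14-\frac18-\frac18\Big)=\frac{sL}2=\Omega(D^2/\log D).$$
Some column attains at least this average. ∎

## Proof of the upper bounds

We first reduce the worst case to an average over finitely many targets. We then divide the space according to how heavily these targets cover each point, and build a separate tree in each part.

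Put $J=\lceil D/\log2\rceil$, and fix a half-open cube $\Omega$ with $P(\mathbb R^d\setminus\Omega)\le2^{-J}$.

**Definition 4 (Partition tree, profile, cost).** A *partition tree* is a finite binary tree of measurable sets in which the children of a node partition it. We require that the root $\mathbb R^d$ splits into $\Omega$ and the leaf $\mathbb R^d\setminus\Omega$, and that every leaf has mass at most $2^{-J}$. It defines a splitting rule: follow the tree, and split trivially at its leaves. A node $B$ has *level* $j$ if $2^{-j-1}<P(B)\le2^{-j}$.

A *profile* is a sequence $H=(H_0,\dots,H_{J-1})$ of sets, round up to null sets, with
$$\sum_j2^jP(H_j\cap\Omega)\le3.$$
It *covers* $r$ if $\{r>2^j\}\cap\Omega\subseteq H_j$ up to a null set, for every $j$. We define $\operatorname{cost}(\mathcal T,H)$ as the number of nodes $B\subseteq\Omega$ of $\mathcal T$ that have some level $j<J$ and meet each of $H_0,\dots,H_j$. Leaves are never counted.

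Since $\sum_{j\ge0}2^j\mathbf 1\{r>2^j\}\le2r$, every target satisfies
$$\sum_{j<J}2^jP(r>2^j)\le2.\tag{3}$$

**Lemma 7 (Cost bounds the runtime).** If $H$ covers $r$, the rule defined by $\mathcal T$ has $\mathbb E[T]\le2\operatorname{cost}(\mathcal T,H)+3$.

*Proof.* Call a node $B$ of $\mathcal T$ *active* if $P(B)M(B)>1$, and let $a$ be the number of active nodes. An active node of level $j$ has $2^j<M(B)\le2^J$. Unless it is the root, it is counted in the cost. So $a\le\operatorname{cost}(\mathcal T,H)+1$.

The parent of an active node is active, and no leaf is active. Thus the maximal inactive nodes form a partition with at most $a+1$ cells. Let $g$ equal $M(B)$ on each such cell $B$, so that $\int g\,dP\le a+1$.

By Lemma 1, apart from the $a$ active nodes, every expanded node satisfies $\tau_v\le\xi g(X_v)$. Adding a point to the Poisson process can only decrease $\xi$. By the Mecke formula [17, Theorem 4.1], the expected number of points satisfying this inequality is at most
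$$\int\!\!\int_0^\infty\mathbb P\big(t\le\xi g(x)\big)\,dt\,dP(x)=\int g\,dP.$$
Hence $\mathbb E[T]\le2a+1$. ∎

**Lemma 8 (Reduction to an average).** Suppose that for every finite list of profiles, with repetitions allowed, some partition tree has average cost at most $R$. Then one splitting rule has $\mathbb E[T]\le2R+5$ for all targets satisfying Assumption 1.

*Proof.* We first cover all targets by finitely many profiles. For a round set $A$, its open $\eta$-neighbourhood $A^\eta$ is round. The volume of $(A^\eta\setminus A)\cap\Omega$ is at most $\eta$ times the surface area of $\Omega$, since surface area is monotone on convex sets. As $P$ has a density, we can fix $\eta$ so that all these shells have mass at most $2^{-J-1}$.

Cut $\Omega$ into finitely many pieces of diameter less than $\eta$. Classify round sets by the pieces they intersect, and choose a representative of each class. If $\tilde A$ represents $A$, then $A\cap\Omega\subseteq\tilde A^\eta$ and $\tilde A\cap\Omega\subseteq A^\eta$. Therefore $P(\tilde A^\eta\cap\Omega)\le P(A)+2^{-J}$. Replace each set $A=\{r>2^j\}$ by $\tilde A^\eta$. By (3), this gives a covering profile from a finite set $\mathcal H$.

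Let $\mathcal K\subseteq[0,\infty)^{\mathcal H}$ be the convex hull of the cost vectors of all partition trees. Suppose $\mathcal K$ has no point with every coordinate below $R+1$. A separating hyperplane then gives a probability vector $\pi$ with $\langle\pi,v\rangle\ge R+1$ on $\mathcal K$. Choose a rational probability vector $\pi'\ge(1-\varepsilon)\pi$. For small $\varepsilon$ we have $\langle\pi',v\rangle>R$ on $\mathcal K$, contradicting the hypothesis.

So some finite mixture of trees has expected cost below $R+1$ for every profile in $\mathcal H$. Draw a tree from this mixture using the seed, and apply Lemma 7. ∎

**Definition 5 (Load, strata).** Let $H$ be uniform on a finite list of profiles, whose sets we take to be exactly round. The *load* at $x\in\Omega$ is $f(x)=\sum_j2^j\,\mathbb P(x\in H_j)$, so $\int_\Omega f\,dP\le3$. Given $\lambda\ge2$, let $\Lambda=\lceil\log(3\cdot2^J)/\log\lambda\rceil$. The *strata* are the subsets of $\Omega$
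$$U_0=\{f<\lambda\},\qquad U_\rho=\{\lambda^\rho\le f<\lambda^{\rho+1}\}\quad(1\le\rho<\Lambda).$$
They satisfy
$$\sum_{\rho<\Lambda}\lambda^\rho P(U_\rho)\le4,\qquad\mathbb P(x\in H_j)\le\lambda^{\rho+1}2^{-j}\quad\text{for }x\in U_\rho.\tag{4}$$

The remainder $\{f\ge\lambda^\Lambda\}$ has mass at most $2^{-J}$ and can be a leaf. Splitting off the strata one at a time uses $\Lambda$ internal nodes. It remains to build a tree inside each stratum, and we start with the plane.

**Definition 6 (Rings).** For $d=2$, a *ring* is a half-open dyadic subsquare of $\Omega$, with at most one strictly smaller dyadic subsquare removed.

**Lemma 9 (Halving a ring).** Let $\mu$ be a finite measure with a density. Every ring $K$ with $\mu(K)>0$ can be partitioned into at most nine rings, each of measure at most $\mu(K)/2$.

*Proof.* Write $K=S\setminus S'$. The dyadic squares $W\subseteq S$ with $\mu(W\cap K)>\mu(K)/2$ form a chain, which is finite because $\mu$ has no atoms. Let $W$ be the smallest. It is not contained in $S'$.

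If $S'$ is empty or contained in $W$, use $S\setminus W$ and the four children of $W$, with $S'$ removed. Otherwise $S'$ and $W$ are disjoint, and lie in different children of the smallest dyadic square $W'$ containing both. Use $S\setminus W'$, the four children of $W'$ with $S'$ and $W$ removed, and the four children of $W$.

Every nonempty piece is a ring. It either lies in a child of $W$ or is disjoint from $W$, so it has measure at most $\mu(K)/2$. ∎

A single disc may cross many rings. The next lemma shows that, on average, it is the only disc present in few of them.

**Lemma 10 (Private incidences are sparse).** There is an absolute constant $\beta$ with the following property. For $n$ disjoint rings and round sets $A_1,\dots,A_t\subseteq\mathbb R^2$, there are at most $\beta(n+t)$ pairs $(i,K)$, with $K$ one of the rings, for which
$$(K\cap A_i)\setminus\bigcup_{l\ne i}A_l$$
has positive area.

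*Proof.* *Step 1: reduction to squares and discs.* Up to a null set, each ring is a union of at most eight open axis-parallel squares contained in it. To see this, rescale its outer square to $[0,1]^2$ and let its hole be $[a,a+s]\times[b,b+s]$. The lines through the sides of the hole cut the ring into at most eight rectangles. The corner rectangle $[0,a]\times[0,b]$ lies in $[0,\max(a,b)]^2$. If $a>0$, then $a\ge s$, and the side rectangle $[0,a]\times[b,b+s]$ lies in a square of side $a$ inside $[0,a]\times[0,1]$. The other rectangles are symmetric.

At the price of a factor eight, we may therefore replace the rings by $n$ disjoint open squares. For each pair being counted, fix a *witness*: a point in the square and in $A_i$, outside the closures of the other sets.

The witnesses impose finitely many strict conditions. Preserving them, we can shrink the squares to disjoint closed squares, discard empty sets and replace half-planes by large discs. We can also perturb the circles so that they are distinct, with no tangencies and no triple points.

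*Step 2: there are few private faces.* A point of $A_i$ is *private* if it is outside the closures of the other discs. The connected components of the private points of $A_i$ are faces of the arrangement of circles, which we call private faces.

The boundary of a union of $m$ discs in general position contains at most $6m$ crossing points [18]. Keep each of our discs independently with probability $1/2$. A crossing point lying inside at most one disc becomes a crossing point on the boundary of the union with probability at least $1/8$. So there are at most $24t$ such points.

Every vertex of a private face is such a point, and each borders at most four faces. A face without vertices borders a circle without crossings, and such a circle borders two faces. Hence there are at most $98t$ private faces.

*Step 3: charging.* At most $t$ pairs have the centre of the disc in the square. By symmetry among the four directions, it suffices to count the pairs in which the centre is below the line through the bottom side of the square.

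Fix a square $S$ and consider the discs paired with it in this way. If one of them contains a point above that line, it contains the vertical segment from the point down to the line. In particular, their witnesses in $S$ have distinct horizontal coordinates. Order the discs accordingly.

Set aside the first and the last. Also set aside any disc that contains a bottom corner of $S$ and has a private point on the bottom side. Discs containing the same corner have nested intersections with that side, so there is at most one such disc per corner. For each remaining disc $A$ there are two cases.

- *$A$ has a private point on the bottom side.* It contains neither bottom corner, so its chord on the bottom line lies within the side. The cap above this chord has height at most half the chord length. Thus the top point of $A$ lies in $S$. Charge the pair to $A$.

- *$A$ has no private point on the bottom side.* Let $p$ be its witness and $F$ the private face containing $p$. Let $p^-$ and $p^+$ be the preceding and following witnesses. Consider the upward ray from the bottom side through $p^-$. Since $p^-\notin A$, all points of $A$ on this ray are below $p^-$, and so lie in the disc witnessed by $p^-$. Thus $F$ avoids this ray, and likewise the ray through $p^+$. Being connected, $F$ is confined to the half-strip above the bottom side and between the rays. Every lowest point of its closure is no higher than $p$, and therefore lies in $S$. Charge the pair to $F$.

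The squares are disjoint, so each disc and each face is charged at most once per direction. The total number of pairs is at most $t+4(4n+t+98t)$. ∎

**Definition 7 (Halving tree).** For $d=2$ and measurable $U\subseteq\Omega$, put $\mu=P(\cdot\cap U)$ and start from the single ring $\Omega$. In stage $j=0,\dots,J-1$, apply Lemma 9 to every current ring of measure above $2^{-j-1}$, using at most eight binary splits for each. The *halving tree on $U$* is obtained by intersecting all nodes with $U$.

By induction, all rings have measure at most $2^{-j}$ before stage $j$. In particular, the leaves have mass at most $2^{-J}$.

**Lemma 11 (Average cost of a halving tree).** Let $H$ be a random profile with jointly measurable indicators, and let $\kappa>0$. Suppose $\mathbb P(x\in H_j)\le\kappa2^{-j}$ for all $j$ and $P$-almost all $x\in U$. The expected contribution of the halving tree on $U$ to the cost is $\mathcal O\big(J(1+\kappa P(U))\big)$.

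*Proof.* Fix $j$. Stage $j$ splits $n\le2^{j+1}P(U)$ disjoint rings. Let $m_j$ be the expected number of these rings $K$ for which $K\cap U$ meets $H_j$. The nodes split in this stage have mass at most $2^{-j}$, so they contribute at most $8m_j$ to the expected cost.

Put $q=\kappa2^{-j}$ and $t=\lceil1/(2q)\rceil$, and let $A_1,\dots,A_t$ be independent copies of $H_j$. Condition on $A_i$, and suppose it meets $K\cap U$. The expected fraction of the mass of $A_i\cap K\cap U$ covered by the other copies is at most $(t-1)q\le1/2$. With probability at least $1/2$, a set of positive mass, and hence positive area, remains uncovered.

Lemma 10 now gives $tm_j/2\le\beta(n+t)$. Therefore
$$m_j\le2\beta(1+2nq)\le2\beta\big(1+4\kappa P(U)\big).$$
Summing over the $J$ stages completes the proof. ∎

In higher dimensions we use Matoušek's shallow cutting lemma [9] in the following form. Take $m$ hyperplanes in general position in $\mathbb R^{e}$, and $1\le u\le m$. The points lying strictly below at most $m/u$ hyperplanes can be covered by $\mathcal O(u^{\lfloor e/2\rfloor})$ possibly unbounded simplices with disjoint interiors, each interior being crossed by at most $m/u$ hyperplanes.

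**Lemma 12 (Cells that few balls meet).** Let $k=\lceil d/2\rceil$ and $u\ge1$. Let $A$ be uniform on a finite list of round sets, with $\mathbb P(x\in A)\le1/u$ on a measurable set $U\subseteq\Omega$. Then $U$ can be partitioned into one exceptional set of mass at most $2^{-J}$, and $\mathcal O(u^k)$ cells that each meet $A$ with probability at most $2/u$.

*Proof.* Repeat the list so that its length $m$ is at least $u$. Under $x\mapsto(x,|x|^2)$, membership in a ball becomes lying strictly below a hyperplane in $\mathbb R^{d+1}$.

Replace each listed set by a ball containing its intersection with $\Omega$. We can do this so that the hyperplanes are in general position, and the points added in $\Omega$ have total mass at most $2^{-J}$. The added points in $U$ form the exceptional set. Every other point of $U$ lies in at most $m/u$ balls.

Apply the shallow cutting lemma, noting that $\lfloor(d+1)/2\rfloor=k$. Group these other points by the simplex containing their image. Simplex boundaries have Lebesgue-null preimages, so we may ignore them. If a ball meets a cell, either its hyperplane crosses the interior of the simplex, or the ball contains the entire cell. Each alternative holds for at most $m/u$ balls. ∎

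We can now combine the bounds.

**Theorem 1 (Minimax runtime in the plane).** For targets satisfying Assumption 1 and target-independent splitting rules as in Definition 2,
$$T_2^*(D)=\Theta(D^2/\log D).$$

*Proof.* The lower bound is Lemma 6. For the upper bound, fix $P$ and a finite list of profiles. Form the strata with $\lambda=\sqrt J$, so that $\Lambda=\mathcal O(J/\log J)$, and put a halving tree on each. By Lemma 11 and (4), the average cost is at most
$$\Lambda+\mathcal O\Big(J\sum_{\rho<\Lambda}\big(1+\lambda^{\rho+1}P(U_\rho)\big)\Big)=\mathcal O(J\Lambda+J\lambda)=\mathcal O(J^2/\log J).$$
Lemma 8 gives the result. ∎

**Theorem 2 (Minimax runtime in higher dimensions).** Fix $d\ge3$ and let $k=\lceil d/2\rceil$. For the same classes of targets and rules, there are constants $c_d,C_d>0$ such that, for all large $D$,
$$c_d\,e^{(1-1/k)D}\ \le\ T_d^*(D)\ \le\ C_d\,D\,e^{(1-1/k)D}.$$
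The lower bound holds even if the density ratios are restricted to multiples of isotropic Gaussian likelihoods with a common variance.

*Proof.* The lower bound is Corollary 1 with $N=\lfloor e^D/2\rfloor$.

For the upper bound, fix $P$ and a finite list of profiles, and form the strata with $\lambda=2$. Then $\Lambda=J+2$ and $P(U_\rho)\le3\cdot2^{-\rho}$. For each $\rho<\Lambda$, put $N_\rho=2^{J+2-\rho}$ and $u=N_\rho^{1/k}$. Let $j_0$ be the least integer with $2^{j_0}\ge2^{\rho+1}u$, and read $H_{j_0}$ as empty if $j_0\ge J$.

By (4), Lemma 12 applies to $H_{j_0}$ on $U_\rho$. Subdivide each of its cells into as few pieces of mass at most $2^{-J}$ as possible. Since $2^JP(U_\rho)\le N_\rho$, there are $\mathcal O(N_\rho)$ pieces in total. Make these pieces and the exceptional set the leaves of a balanced binary tree, which has depth $\mathcal O(J)$. Its counted nodes are of two kinds.

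- Nodes of level below $j_0$ have mass above $2^{-j_0}$. At each depth there are at most $2^{j_0}P(U_\rho)\le12u$ of them.
- Counted nodes of level at least $j_0$ are ancestors of a leaf meeting $H_{j_0}$. The expected number of such leaves is at most $1+\mathcal O(N_\rho/u)$.

Since $k\ge2$, we have $u\le N_\rho/u=N_\rho^{1-1/k}$. So the stratum contributes $\mathcal O(JN_\rho^{1-1/k})$ to the average cost. Summing the geometric series in $\rho$ and adding $\Lambda$ gives $\mathcal O(J2^{(1-1/k)J})$. Lemma 8 completes the proof. ∎

**Theorem 3 (Average runtime when $P$ is the mixture of the targets).** Consider a random target $Q_Y$, drawn independently of the sampler, with jointly measurable ratio $r_Y(x)$. Suppose every $Q_Y$ satisfies Assumption 1 with the same $D$, and $\mathbb E[Q_Y]=P$.

1. For $d=2$, one deterministic splitting rule, depending only on $P$ and $D$, has average runtime $\mathcal O(D)$ for every such family.
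2. For each $d\ge3$, there are a proposal and such a family for which every splitting rule has average runtime $\Omega(e^{(1-1/\lceil d/2\rceil)D})$.

*Proof.* For the first claim, use the halving tree on $\Omega$. By (3), the sets $H_j=\{r_Y>2^j\}$ form a profile covering $r_Y$. Since $\mathbb E[r_Y(x)]=1$ for $P$-almost every $x$, Markov's inequality gives $\mathbb P(x\in H_j)\le2^{-j}$. Lemma 11 with $\kappa=1$ and Lemma 7 give $\mathbb E[T]=\mathcal O(J)$.

For the second claim, use Lemmas 3 and 4 with $N=\lfloor e^D\rfloor$. Each cluster lies in exactly $k$ of the $kN$ balls $H_{l,c}$, so the uniform mixture of their flat targets is $P$. ∎
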